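\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CP}{C_{\mathrm{PI}}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Volume Estimation with a Nearly Linear Number of Projections}
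\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to subpolynomial factors, how many Euclidean projections are needed to estimate the volume of a near-isotropic convex body in $\R^d$ to relative error $\epsilon$. The answer is $(d/\epsilon^2)^{1+o(1)}$, and no warm start is required. With a separation oracle the same task needs $d\cdot(d/\epsilon^2)^{1-o(1)}$ queries, and the best known bound with a membership oracle is $\tilde{\mathcal O}(d^3/\epsilon^2)$. The algorithm replaces the boundary by a soft wall and gradually makes the wall thinner. Samples become more expensive at the same rate at which the number of required samples falls. Two further ingredients make this balance attainable: an accelerated sampler with subpolynomial dimension dependence, and an extrapolation formula that recovers the volume from a constant number of Gaussian integrals over the body.
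\end{abstract}

\section{Introduction}

Estimating the volume of a convex body $K\subseteq\R^d$ and sampling from it uniformly are basic problems of high-dimensional computation. Since the work of Dyer, Frieze and Kannan \cite{DFK}, they have mostly been studied with a membership oracle. Simulated annealing \cite{LV} and Gaussian cooling \cite{CV} reduced the cost of volume estimation for a rounded body to $\tilde{\mathcal O}(d^3/\epsilon^2)$ queries. Bringing a general body to near-isotropic position takes $\tilde\Theta(d^3)$ queries \cite{LPST}. In that position one sample costs $\tilde{\mathcal O}(d^2)$ queries from a warm start \cite{KVZ} and $\tilde{\mathcal O}(d^{5/2})$ from a cold start \cite{KV}.

Dang and Liang \cite{DL} proposed using the stronger oracles of convex optimization, noting that for bodies such as zonotopes a projection costs about as much as a membership test. They implement the restricted Gaussian oracle (RGO) of the proximal sampler \cite{LST,CCSW} with either projections or separations. Their main estimate \cite[Lemma 3.3]{DL} concerns the integral $\int\exp(-\dist(x,K)^2/2h^2)\,dx$, a rescaled Wills functional \cite{Had}, which stays within a constant factor of $\vol(K)$ when $h\le1/d$. The resulting samplers still need order $d^2$ iterations, and the authors leave open whether the dimension dependence can be reduced.

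\textbf{Our contributions.} We show that projections do reduce it, and for volume estimation we find the exact exponent. Let $K$ be near-isotropic and fix any $\delta>0$.
\begin{itemize}
\item \textbf{Projection-oracle-based volume estimation.} Algorithm~\ref{alg:vol} estimates $\vol(K)$ to relative error $\epsilon$ with at most
\[
C_\delta\,(d/\epsilon^2)^{1+\delta}
\]
projections (Theorem~\ref{thm:main}). Its first step generates a nearly uniform point from a cold start, which for fixed total variation accuracy takes $C_\delta d^{1+\delta}$ projections (Lemma~\ref{lem:cold}).
\item \textbf{Lower bounds.} Every algorithm needs $c_\delta(d/\epsilon^2)^{1-\delta}$ projections, and with a separation oracle it needs $c_\delta\,d\,(d/\epsilon^2)^{1-\delta}$ queries (Theorem~\ref{thm:lower}). So the exponents of both $d$ and $\epsilon$ above are optimal, and the two oracles of \cite{DL} differ in power by a factor of at least $d^{1-o(1)}$.
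\end{itemize}

The idea is to use the Wills functional at every scale $h\le1$. Its integrand describes a soft wall of thickness $h$, whose force is given by one projection. Halving $h$ changes the logarithm of the integral by about $dh$, and about $dh/\epsilon^2$ samples suffice to measure the change. A particle with momentum should cross the body in about $1/h$ steps. Each scale should therefore cost $d/\epsilon^2$.

There are two obstacles. First, the accelerated samplers cited below lose a further factor $d^{1/4}$. Theorem~\ref{thm:sampler} removes this loss for our potentials. Second, we guarantee mixing by means of a Gaussian weight. Cooling that weight away is costly, since Gaussian tilts of an isotropic measure can have large covariance (see \cite{KV}). We keep the weight, center it on a random line through a uniform point of $K$, and extrapolate to infinite variance (Lemma~\ref{lem:extra}).

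\paragraph*{Comparison to prior works.}
Projections were used for constrained sampling in \cite{BEL,Leh}, and the squared distance serves as a penalty in \cite{BDMP}. We know of no published volume algorithm that uses projections to improve on \cite{CV}. For membership oracles and unrounded bodies, a nearly quadratic lower bound is proved in \cite{RV}. Ge, Lee and Lu \cite{GLL} use multilevel Monte Carlo for normalizing constants of smooth densities, and our lower bound adapts their product construction.

For smooth targets with condition number $\kappa$, the samplers of \cite{CCLZ,YGC} use $\tilde{\mathcal O}(\sqrt\kappa\,d^{1/4})$ gradients from a warm start. Subpolynomial dimension dependence was obtained for well-conditioned targets in \cite{OAI} and extended in \cite{GYH}. We credit to \cite{OAI}, as we understand that work, the scheme of Appendix~\ref{app:mean}: a measure-preserving flow makes the error of a mean estimate Gaussian, and the next call absorbs that error. The same applies to the use of operator bounds on cumulant tensors. We add a directional noise bound and take the Gaussian noise from the momentum itself, which makes the scheme compatible with acceleration. That noise dominated by the Hessian does not spoil acceleration is an idea we take from \cite{CCLZ}. No statement from these papers is used in our proofs.

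\section{Preliminaries}

\subsection{Notation, definitions, and assumptions}

We write $\norm\cdot$ for the Euclidean norm of a vector or tensor, $\opnorm\cdot$ for the operator norm, and $\norm\cdot_2$ for the $L^2$ norm of a random tensor. The letter $Z$ denotes a standard Gaussian vector independent of the rest of the expression. The Gaussian average of a function $g$ is $g_r(x)=\E g(x+rZ)$. To \emph{pad} a random vector is to add independent Gaussian noise until its noise level reaches a prescribed value.

\textbf{Asymptotics.} Fix $\delta\in(0,1/10)$, let $\epsilon\in(0,1/2]$, and put $N=d/\epsilon^2$. Constants may depend on $\delta$, but not on $d$, $\epsilon$ or $K$. By decreasing $\epsilon$ we may assume that $N$ exceeds any given constant, and $o(1)$ refers to $N\to\infty$. We write $a\lesssim b$ if $a\le(\log N)^Cb$ for a constant $C$. An error is \emph{negligible} if, for any prescribed constant $C$, it can be made smaller than $N^{-C}$ by increasing the constants of the algorithm. Doing so affects only logarithmic factors in the cost.

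\textbf{Oracles.} The projection oracle returns the point $\proj_K(x)$ of $K$ nearest to $x$. A separation oracle reports that $x\in K$ or returns a hyperplane separating $x$ from $K$. Arithmetic is exact.

\textbf{Functional inequalities.} Let $\CP(\nu)$ be the Poincar\'e constant of $\nu$. We use the Brascamp--Lieb inequality and the standard bounds
\begin{equation}\label{eq:std}
\KL\big(\mu*\cN(0,s^2I)\,\|\,\nu*\cN(0,s^2I)\big)\le\frac{W_2(\mu,\nu)^2}{2s^2},\qquad
W_1(\mu,\nu)\le C\sqrt{\CP(\nu)}\,\big(1+\KL(\mu\|\nu)\big).
\end{equation}
The second follows from the exponential integrability of Lipschitz functions and the variational formula for entropy. We also need the following known results.

\begin{lemma}\label{lem:known}
\begin{itemize}
\item[(a)] \cite{Kla} Every log-concave $\nu$ on $\R^d$ satisfies $\CP(\nu)\le C\log(d+1)\opnorm{\mathrm{Cov}(\nu)}$.
\item[(b)] Suppose the uniform law on a convex body $L$ has mean $0$ and covariance $I$. Then $B(0,1)\subseteq L\subseteq B(0,d+1)$ \cite{KLS}, and the gauge of $L$ satisfies $\E\norm Z_L\le C\log^C(d+1)$ \cite{BK}.
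\end{itemize}
\end{lemma}

\textbf{Standing assumption.} Let $\pi$ be the uniform law on $K$, with mean $\mu$ and covariance $\Sigma$.
\begin{itemize}
\item[(A1)] $K$ is near-isotropic in the sense of \cite{LPST}: $\frac12I\preceq\Sigma\preceq2I$ and $\norm\mu\le\frac12$.
\end{itemize}
By Lemma~\ref{lem:known}(b), $B(0,1/5)\subseteq K\subseteq B(0,4d)$ and $-\mu/3\in K$. The latter gives $K\supseteq\frac14(K-\mu)$, so Jensen's inequality yields $\E\norm Z_K\le4\sqrt2\,\E\norm{\Sigma^{1/2}Z}_{K-\mu}\lesssim1$. The gauge of $K$ is $5$-Lipschitz. By Gaussian concentration there is a known $\ell$, with $1\le\ell\lesssim1$, such that
\begin{equation}\label{eq:ell}
\Pr(Z\notin\ell K)\le N^{-10}.
\end{equation}

\subsection{An accelerated sampler for averaged potentials}

Call $U$ \emph{$h$-admissible} if $U=\sum_i(V_i)_{r_i}$ has $\lesssim1$ terms, each $V_i$ is convex with $\beta_i$-Lipschitz gradient, and
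\[
r_i\ge h,\qquad \beta_i\le r_i^{-2},\qquad \textstyle\sum_i\beta_i\le h^{-2}.
\]
We can evaluate the gradients $\nabla V_i$, but not their Gaussian averages. The next theorem is proved in Appendices~\ref{app:flow}--\ref{app:sampler}.

\begin{theorem}\label{thm:sampler}
Let $U$ be $h$-admissible and $\alpha$-strongly convex, with $\alpha h^2\ge N^{-\mathcal O(1)}$. Put $\nu\propto e^{-U}$ and $\tau=hN^{-\delta}$. Suppose we are given a point whose law has $\chi^2$-divergence at most $N^{\mathcal O(1)}$ from $\nu*\cN(0,\tau^2I)$. Then with $\lesssim N^\delta/(h\sqrt\alpha)$ evaluations of the $\nabla V_i$ we can generate a point whose law is within negligible total variation distance of $\nu*\cN(0,\tau^2I/4)$.
\end{theorem}

\section{Projection oracle-based Gaussian integration}\label{sec:gauss}

This section treats the RGO distribution $\cN(y,\eta I)|_K$ for large stepsizes $\eta$. Put
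\[
\Theta(x)=\frac{\norm{x-y}^2}{2\eta},\qquad \cZ_K=\cZ_K(y,\eta)=\int_Ke^{-\Theta}.
\]
Call $(y,\eta)$ \emph{typical} if $1\le\eta\le N^2$ and $\Theta(0)\le d\log N$. For scales $h_j=2^{-j}\ge N^{-2}$ with $j\ge0$, define
\[
\phi_j(x)=\frac{\dist(x,(1+\ell h_j)K)^2}{2h_j^2},\qquad U_j=(\phi_j)_{h_j},\qquad S_j=\sum_{i=0}^jU_i,\qquad \cZ_j=\int_{\R^d}e^{-\Theta-S_j}.
\]
Also let $S_{-1}=0$, so that $\cZ_{-1}=(2\pi\eta)^{d/2}$. The function $\phi_j$ is convex, its gradient is $h_j^{-2}$-Lipschitz, and one projection gives both $\phi_j(x)$ and $\nabla\phi_j(x)$.

The next lemma plays the role of \cite[Lemma 3.3]{DL}. Isotropy lets us replace the exponent $d^2h^2$ there by $dh$.

\begin{lemma}\label{lem:wills}
Assume (A1).
\begin{itemize}
\item[(a)] For $j\ge0$, let $\lambda=3\ell h_j$ and $p_j(x)=\Pr(x+\sqrt2h_jZ\in(1+\lambda)K)$. Then $S_j\le N^{-3}$ on $K$, and $e^{-S_j}\le4p_j$ on $\R^d$.
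\item[(b)] If $(y,\eta)$ is typical and $j\ge-1$, then $-N^{-3}\le\log(\cZ_j/\cZ_K)\lesssim d2^{-j}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $x\in K$ we have $\phi_i(x+h_iZ)\le\frac12\norm Z^2\mathbf 1\{Z\notin\ell K\}$. By \eqref{eq:ell} and Cauchy--Schwarz, $U_i(x)\le N^{-4}$, which gives the first claim. For any $x$, let $x^*$ be its projection onto $(1+\ell h_j)K$. Then $p_j(x^*)\ge1-N^{-10}\ge\frac12$. Cauchy--Schwarz applied to the Gaussian likelihood ratio gives
\[
p_j(x^*)^2\le e^{\norm{x-x^*}^2/(2h_j^2)}p_j(x)=e^{\phi_j(x)}p_j(x).
\]
The second claim follows because $S_j\ge U_j\ge\phi_j$.

(b) The lower bound follows from (a). For $j=-1$, the upper bound follows from $B(0,1/5)\subseteq K$. Let $j\ge0$. Since $2h_j^2/\eta\le\lambda$, a Gaussian integral gives $\E e^{-\Theta(x+\sqrt2h_jZ)}\le e^{-\Theta(x)/(1+\lambda)}$. By convexity, $\Theta((1+\lambda)x)/(1+\lambda)\ge\Theta(x)-\lambda\Theta(0)$. Hence
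\[
\int e^{-\Theta}p_j\le\int_{(1+\lambda)K}e^{-\Theta/(1+\lambda)}\le e^a\cZ_K,\qquad a=\lambda(d+\Theta(0))\lesssim dh_j.
\]
As $p_j\ge1-N^{-10}$ on $K$, we conclude that
\[
\cZ_j\le\cZ_K+4\int_{K^c}e^{-\Theta}p_j\le\big(1+4(e^a-1+N^{-10})\big)\cZ_K.\qedhere
\]
\end{proof}

We switch the walls on one at a time, through the distributions
\[
\nu_{j,t}\propto\exp(-\Theta-S_{j-1}-e^{-t}U_j),\qquad 0\le t\le T=C\log N.
\]
Gaussian averaging changes $\Theta$ only by a constant. So, up to a constant, the potential of $\nu_{j,t}$ is $(h_j/2)$-admissible, and it is $(1/\eta)$-strongly convex.

\begin{algorithm}[H]
\caption{Annealing the wall, with parameters $J$ and $n_0,\dots,n_J$}\label{alg:anneal}
\begin{algorithmic}
\State 1. Generate $x\sim\cN(y,\eta I)$.
\State 2. For $j=0,\dots,J$ and $i=n_j-1,\dots,0$, put $t=iT/n_j$. Pad $x$ to the required noise level and update it by Theorem~\ref{thm:sampler} for $\nu_{j,t}$. Pad a copy $x'$ of the result to noise level $h_j$, and record $\xi_{j,i}=\min\{e^{-t}\phi_j(x'),N^{10}\}$.
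\State 3. Return $x$ and $L=\log\cZ_{-1}-\sum_j(T/n_j)\sum_i\xi_{j,i}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gauss}
Assume (A1) and let $(y,\eta)$ be typical. With parameters that do not depend on $y$, Algorithm~\ref{alg:anneal} achieves either of the following.
\begin{itemize}
\item[(a)] With $\lesssim N^\delta\sqrt{\eta(1+dh_J)}/h_J$ projections, the law of $x$ is within negligible total variation distance of $\nu_{J,0}*\cN(0,s^2I)$, where $s=h_JN^{-\delta}/4$.
\item[(b)] For any constant $c>0$, with $\lesssim N^{1+\delta}\sqrt\eta$ projections, $\Pr(|L-\log\cZ_K|\le c\epsilon)\ge1-c$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $j$ and put $m=dh_j$. The function $G(w)=\log\int\exp(-\Theta-S_{j-1}-wU_j)$ is convex and decreasing. Let $w=e^{-t}$ and take moments under $\nu_{j,t}$. By Lemma~\ref{lem:wills}(b),
\[
w\E U_j=-wG'(w)\le G(0)-G(1)\lesssim m.
\]
The function $\sqrt{U_j}$ is convex, being an $L^2$ norm of nonnegative convex functions. Thus $\nabla^2U_j\succeq\nabla U_j\nabla U_j^\top/(2U_j)$, and the Brascamp--Lieb inequality gives
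\begin{equation}\label{eq:var}
w^2G''(w)=\Var(wU_j)\le2w\E U_j\lesssim m.
\end{equation}

The density of $\nu_{j,\infty}$ relative to $\cN(y,\eta I)$ is at most $\cZ_{-1}/\cZ_{j-1}$. Under this law, therefore, $\E\Theta\lesssim d$ and $\E U_j\le N^{\mathcal O(1)}$. It follows that $G(0)-G(e^{-T})$ and the total variation distance between $\nu_{j,\infty}$ and $\nu_{j,T}$ are negligible. So each level begins where the previous one ends.

For consecutive weights $w<w'$, the logarithm of $1+\chi^2$ between the two laws is $G(2w-w')-2G(w)+G(w')$. By \eqref{eq:var} it is at most $1$ once $n_j\ge(\log N)^C\sqrt{1+m}$. Convolution does not increase $\chi^2$, so Theorem~\ref{thm:sampler} applies at every stage, at cost $\lesssim N^\delta\sqrt\eta/h_j$. This proves (a).

For (b), choose $h_J$ of order $\epsilon/(d\log^CN)$, so that $\log(\cZ_J/\cZ_K)=o(\epsilon)$. Take $n_j=\lceil(\log N)^C(1+m/\epsilon^2)\rceil$. Level $j$ then costs $\lesssim N^\delta\sqrt\eta\,(1/h_j+d/\epsilon^2)\lesssim N^{1+\delta}\sqrt\eta$. We have
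\[
G(e^{-T})-G(1)=\int_0^Te^{-t}\E_{\nu_{j,t}}U_j\,dt.
\]
By \eqref{eq:var} the integrand has derivative $\lesssim m$ in absolute value, so the Riemann sum has error $\lesssim m/n_j$. For $X\sim\nu_{j,t}$, the variable $w\phi_j(X+h_jZ)$ is unbiased for the integrand. Given $X$, its variance is at most $2w^2U_j(X)$ by the Gaussian Poincar\'e inequality. Its total variance is thus $\lesssim m$. Truncation does not increase the variance, and changes the mean by at most $N^{-7}$.

It remains to bound correlations. Conditioning on a past event of probability at least $N^{-100}$ multiplies densities and total variation errors by $\mathcal O(N^{100})$. Theorem~\ref{thm:sampler} still applies to the next stage, so each later record keeps its law up to negligible error. Hoeffding's covariance identity now bounds the covariance of two different records by $N^{-70}$. Hence both the bias and the variance of $L-\log\cZ_J$ are $\lesssim N^{-7}+\sum_jdh_j/n_j$. For large $C$ they are $o(\epsilon^2)$, and Chebyshev's inequality completes the proof.
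\end{proof}

\section{Projection oracle-based volume estimation}\label{sec:vol}

The factor $\sqrt\eta$ in Theorem~\ref{thm:gauss}(b) prevents us from taking $\eta$ so large that $\cZ_K\approx\vol(K)$. We avoid this with the help of one uniform point. To generate it, we run a few steps of the proximal sampler with very large stepsizes and increasingly thin walls.

\begin{lemma}\label{lem:cold}
Assume (A1). With $\lesssim dN^{5\delta}$ projections one can generate a point whose law is within $o(1)$ of $\pi$ in total variation.
\end{lemma}

\begin{proof}
Call a random point $x$ \emph{$D$-close} if it can be coupled with $X\sim\pi$ so that $\norm{x-X}\le D$ with probability $1-o(1)$. The origin is $4d$-close. In analyzing a step we may assume $\norm{x-X}\le D$ always, at a cost of $o(1)$ in total variation.

Suppose $N^{2\delta}<D\le4d$. Put $m=DN^{-2\delta}$ and $\eta=DN^{2\delta}$, and choose $J$ with $dh_J\in(m/2,m]$. Let $y=x+\sqrt\eta Z$. By Markov's inequality, $(y,\eta)$ is typical with probability $1-o(1)$. Apply Theorem~\ref{thm:gauss}(a), at cost $\lesssim dN^{3\delta}$. We claim that the output is $DN^{-\delta}$-close.

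Let $\pi_J\propto e^{-S_J}$ and $\lambda=3\ell h_J$, and let $\pi'$ be the law of $(1+\lambda)X+\sqrt2h_JZ$. Lemma~\ref{lem:wills}(a) gives
\[
\pi\le5e^{\lambda d}\pi_J,\qquad \pi_J\le5e^{\lambda d}\pi'.
\]
By the first inequality and \eqref{eq:std}, the law of $y$ has divergence $\lesssim m+D^2/\eta=2m$ from $\pi_J*\cN(0,\eta I)$. The kernel $y\mapsto\nu_{J,0}$ maps this convolution to $\pi_J$. By data processing and the second inequality, an exact draw from the kernel has a law $\mu'$ with $\KL(\mu'\|\pi')\lesssim m$. Now $\CP(\pi')\lesssim1$ and $W_1(\pi',\pi)\lesssim h_J\sqrt d\le m$. So \eqref{eq:std} gives $W_1(\mu',\pi)\lesssim m$, and the output noise adds at most $m$. Markov's inequality proves the claim.

After a constant number of steps we have $D\le N^{2\delta}$. Take one more step, with $\eta=N^{6\delta}$ and $dh_J\in(N^{-\delta}/2,N^{-\delta}]$. It costs $\lesssim dN^{5\delta}$. By \eqref{eq:std}, $y$ is within $o(1)$ of $\pi*\cN(0,\eta I)$ in total variation. For typical $y$, Lemma~\ref{lem:wills} shows that $\nu_{J,0}$ is within $o(1)$ of $\cN(y,\eta I)|_K$. The output is therefore within $o(1)$ of $\pi*\cN(0,s^2I)$, with $s\le h_J$. By \eqref{eq:ell}, this law has density at least $(1-N^{-10})/\vol(K)$ on $(1-\ell s)K$. Since $d\ell s=o(1)$, it is within $o(1)$ of $\pi$.
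\end{proof}

Let $X\sim\pi$ and $B\sim\cN(0,I)$ be independent, and define
\begin{equation}\label{eq:F}
\Psi(t,\theta)=\log\int e^{\inner\theta x-t\norm x^2/2}\,\pi(dx),\qquad F(s)=\Psi(s^2,s^2X+sB).
\end{equation}
Then $F(0)=0$, and completing the square gives, for $s>0$,
\begin{equation}\label{eq:square}
\log\vol(K)+F(s)=\log\cZ_K(X+B/s,\,s^{-2})+\tfrac12\norm{sX+B}^2.
\end{equation}
The next lemma, proved in Appendix~\ref{app:extra}, says that a single realization of $F$ is very close to a polynomial. The essential point is that the power of $d$ does not grow with $k$.

\begin{lemma}\label{lem:extra}
Assume (A1), fix an integer $k\ge2$, and let $s=N^{-\delta}$. Then
\[
\Big\lVert\sum_{i=0}^k(-1)^i\binom kiF(is)\Big\rVert_2\lesssim d^2s^k.
\]
\end{lemma}

\begin{algorithm}[H]
\caption{Projection oracle-based volume estimation}\label{alg:vol}
\begin{algorithmic}
\State 1. Put $s=N^{-\delta}$ and $k=\lceil4/\delta\rceil$. Generate $X$ by Lemma~\ref{lem:cold}, and generate $B\sim\cN(0,I)$.
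\State 2. For $i=1,\dots,k$, compute an estimate $L_i$ of $\log\cZ_K(X+B/(is),(is)^{-2})$ by Theorem~\ref{thm:gauss}(b), with $c=2^{-k-2}$.
\State 3. Return $\widehat V=\exp\Big(\sum_{i=1}^k(-1)^{i+1}\binom ki\big(L_i+\frac12\norm{isX+B}^2\big)\Big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\delta'>0$ there is a constant $C_{\delta'}$ such that the following holds for all $d$, all $\epsilon\in(0,1/2]$, and all $K$ satisfying (A1). With a suitable $\delta$, Algorithm~\ref{alg:vol} always makes at most $C_{\delta'}(d/\epsilon^2)^{1+\delta'}$ projection queries, and
\[
\Pr\big(|\widehat V-\vol(K)|\le\epsilon\,\vol(K)\big)\ge3/4.
\]
\end{theorem}

\begin{proof}
Step 1 costs $\lesssim N^{1+5\delta}$ and Step 2 costs $\lesssim N^{1+2\delta}$, so it suffices to take $\delta\le\delta'/6$. At a cost of $o(1)$ in probability, we may assume $X\sim\pi$. In the $i$-th call $\Theta(0)=\frac12\norm{isX+B}^2$, so all $k$ calls have typical input with probability $1-o(1)$.

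Suppose first that the $L_i$ are exact. The coefficients in Step 3 sum to one. Thus \eqref{eq:square} and Lemma~\ref{lem:extra} give $\norm{\log\widehat V-\log\vol(K)}_2\lesssim N^{-2}$, which is $o(\epsilon)$. With probability at least $1-kc\ge7/8$, the errors of the $L_i$ contribute at most $2^kc\epsilon=\epsilon/4$ more.
\end{proof}

\section{Lower bounds for projection and separation oracles}

\begin{theorem}\label{thm:lower}
For every $\delta>0$ there are $c_\delta>0$ and $d_\delta$ such that the following holds for $d\ge d_\delta$ and $\epsilon\in(0,1/2]$. Consider a randomized algorithm that estimates the volume of every body satisfying (A1) to relative error $\epsilon$ with probability at least $3/4$. In the worst case, it needs
\begin{itemize}
\item[(a)] at least $c_\delta(d/\epsilon^2)^{1-\delta}$ queries if it uses a projection oracle;
\item[(b)] at least $c_\delta\,d\,(d/\epsilon^2)^{1-\delta}$ queries if it uses a separation oracle.
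\end{itemize}
\end{theorem}

\begin{proof}
Fix $k\ge2$ with $4/(k+3)\le\delta$. Put $n=\lfloor d/k\rfloor$ and $T=\lfloor cN^{(k-1)/(k+3)}\rfloor$, where $c=c(k)$ is small. The ball of radius $\sqrt{k+2}$ in $\R^k$ is isotropic. In it choose $T$ antipodal pairs of congruent caps, with disjoint spherical boundaries and angular radius of order $T^{-1/(k-1)}$. Each pair has relative volume $v$ of order $T^{-(k+1)/(k-1)}$.

Take $n$ copies of the ball, and cut off each pair of caps according to an independent fair bit. Let $K$ be the product of these bodies and $[-\sqrt3,\sqrt3]^{d-nk}$. It is symmetric and $Tv=o(1)$, so (A1) holds.

Suppose that the answers to the queries reveal at most $nT/2$ bits. The other bits remain independent and fair. Cutting one more pair lowers $\log\vol(K)$ by at least $v$. The configurations whose log-volume lies in a half-open interval of length $v$ therefore form an antichain. Success confines the log-volume to an interval of length $3\epsilon$. By Sperner's theorem its probability is $\mathcal O((1+\epsilon/v)/\sqrt{nT})$, which is below $1/2$ for small $c$ and large $d$.

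(a) Projection acts on each factor separately. In a factor, the query lies in the cone over at most one cap, unless it is zero. Its projection onto the ball with only that cap cut, or onto the whole ball if no such cap is cut, avoids all other caps. So a query reveals at most one bit per factor, and $T/2$ queries do not suffice.

(b) Let the oracle scan the factors in order and separate in the first violated one. It reads a bit only when the query lies in a cap of that factor, and it stops if that cap is cut. Each query thus reads at most one bit marking a cut. Newly read bits are fair, so $nT/10$ queries reveal at most $nT/2$ bits with probability $1-o(1)$.
\end{proof}

\section{Concluding remarks}

For near-isotropic bodies, volume estimation has projection complexity $(d/\epsilon^2)^{1+o(1)}$. The result concerns exponents: the constants $C_\delta$ are very large, and we make no claim of practical efficiency. We have also not treated rounding. For a general body, Theorem~\ref{thm:main} applies once a rounding map is known and projections are available in the new coordinates. For the polytopes and zonotopes considered in \cite{DL}, these projections are quadratic programs of the same size as before. Finally, our lower bound does not apply to generating a single sample.

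\appendix
\begin{center}\Large\bf Appendices\end{center}
\begin{itemize}
\item Appendix~\ref{app:flow} approximates stationary flows by short formulas.
\item Appendix~\ref{app:mean} estimates averaged gradients with Gaussian error.
\item Appendix~\ref{app:sampler} proves Theorem~\ref{thm:sampler}.
\item Appendix~\ref{app:extra} proves Lemma~\ref{lem:extra} and can be read independently.
\end{itemize}

\section{Technical results on stationary flows}\label{app:flow}

Call a matrix field $A$ \emph{$(\omega,M)$-regular} if $\norm{\nabla^i(Au)}\le\omega M^i\,i!\,\norm u$ pointwise, for every $i\ge0$ and every constant vector $u$. If $g$ is $\beta$-Lipschitz, then $Dg_r$ is $(\beta,1/r)$-regular. Indeed, $r^i\nabla^i(Dg_ru)(x)$ is the $i$-th Hermite coefficient of $Dg(x+rZ)u$, so Bessel's inequality bounds its norm by $\sqrt{i!}\,\beta\norm u$.

Let $\nu\propto e^{-H}$ with $H$ strongly convex, and write $\nabla^*v=\inner{\nabla H}v-\operatorname{div}v$. For an antisymmetric matrix field $\Omega$, the operator $\cL\varphi=\nabla^*(\Omega\nabla\varphi)$ has first order, and its flow $(w_t)$ preserves $\nu$. Hamiltonian flows are the case of constant symplectic $\Omega$. All our flows have smooth drifts of at most linear growth, so they exist for all time. We take $w_0\sim\nu$.

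\begin{lemma}\label{lem:smooth}
Let $M\ge1$. Suppose $\nabla^2H$ is $(2,M)$-regular and $\Omega$ is $(\omega,M)$-regular. Let $f$ take values in $\R^n$, with $(Df)^\top$ being $(1,M)$-regular. Then for $k\ge1$,
\[
\norm{\partial_t^kf(w_t)}_2\le\sqrt n\,(64\omega M^2k^2)^k.
\]
\end{lemma}

\begin{proof}
Put $R=4kM$ and $[v]_J=\max_{j\le J}R^{-j}\norm{\nabla^jv}_{L^2(\nu)}$ for $J\le2k$. Integration by parts gives
\[
\norm{\nabla^*v}_2^2=\E\big[\tr((Dv)^2)+v^\top\nabla^2Hv\big]\le\norm{\nabla v}_2^2+2\norm v_2^2.
\]
For $j\le2k$ we have $\binom ji\,i!\,(M/R)^i\le2^{-i}$. The Leibniz rule therefore yields
\[
[\nabla\varphi]_{J-1}\le R[\varphi]_J,\qquad[\Omega v]_J\le2\omega[v]_J,\qquad[\nabla^*v]_{J-1}\le(R+\sqrt2+2)[v]_J\le2R[v]_J.
\]
In the last bound, $R+\sqrt2$ accounts for $\nabla^*$ applied to derivatives of $v$, and $2$ for the terms in which $\nabla H$ is differentiated. Each coordinate $\varphi$ of $f$ has $[\nabla\varphi]_{2k-1}\le1$. Hence $\norm{\cL^k\varphi}_2\le(4\omega R^2)^k$, and stationarity finishes the proof.
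\end{proof}

\textbf{Interpolation.} Suppose a random path $F$ on an interval of length $T$ satisfies
\[
\norm{F^{(k)}(t)}_2\le N^{\mathcal O(1)}(Lk^2)^k\quad(k\ge1),\qquad LT\lesssim1.
\]
Take $k=\lceil C\log N\rceil$, cut the interval into panels of length at most $1/(2Lk^2)$, and interpolate at $k$ Chebyshev nodes in each. The Taylor remainder on a panel is at most $N^{\mathcal O(1)}2^{-k}$, and the Lebesgue constant is at most $k$. So, with $\lesssim1$ nodes and negligible $L^2$ error,
\begin{equation}\label{eq:interp}
F(t)\approx\sum_il_i(t)F(t_i),\qquad\sum_il_i(t)=1,\qquad\sum_i|l_i(t)|\le k.
\end{equation}
We may also differentiate the interpolant on a panel of length $1/(2Lk^2)$. By Markov's inequality for polynomials, this expresses $F'(0)$ through values of $F$, with total absolute weight $\lesssim L$. The error is again negligible if $L\le N^{\mathcal O(1)}$.

\begin{lemma}\label{lem:picard}
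Consider a flow on $\R^{2d}$ as in Lemma~\ref{lem:smooth}, with $\omega M^2\le2$. Suppose it solves $\dot w=Sw+\Phi(w)$ on $[0,T]$, where $T\le2$ and $\opnorm S\le1$. Let $\widehat\Phi$ be $\lambda$-Lipschitz and negligibly close to $\Phi$ in $L^2(\nu)$, with $\lambda T\le N^{-c}$ for a constant $c>0$. Define $w^{(0)}_t=e^{tS}w_0$ and
\[
w^{(j+1)}_t=e^{tS}w_0+\sum_i\Big(\int_0^te^{(t-s)S}l_i(s)\,ds\Big)\widehat\Phi\big(w^{(j)}_{t_i}\big).
\]
For a large constant $J$, the ratio $\sup_t\norm{w_t^{(J)}-w_t}_2/(1+\norm\Phi_{L^2(\nu)})$ is negligible.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:smooth}, applied to the identity map, shows that \eqref{eq:interp} holds for $\Phi(w_t)=\dot w_t-Sw_t$. By stationarity, the exact path satisfies the recursion up to negligible error. The initial error is $\mathcal O(\norm\Phi_{L^2(\nu)})$, and each iteration multiplies the error by a factor $\lesssim N^{-c}$.
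\end{proof}

\section{Estimating averaged gradients with Gaussian error}\label{app:mean}

An \emph{estimate of $a\in\R^d$ with noise $s$ and error $e$} is a random vector whose law is within $W_2$ distance $e$ of $\cN(a,s^2I)$. Noise levels are always deterministic and known. In a linear combination of independent estimates, both noise and error obey the triangle inequality. Padding does not increase the error.

Let $g$ be a $\beta$-Lipschitz gradient field, and write $\mathrm{sd}_r(y,b)^2=\Var\inner{g(y+rZ)}b$.

\begin{lemma}\label{lem:mean}
Fix $q\ge0$, and let $\rho$ be a fixed negative power of $N$. There is $1\le A\lesssim1$ such that, for all $g$ and $r>0$, some routine makes at most $A$ evaluations of $g$ and returns
\[
\mathsf M(z)=sG+\mathsf D(z),\qquad s=\beta r/\rho.
\]
Its seeds are independent standard Gaussian vectors, and $G\sim\cN(0,I)$ is a known linear combination of them. Moreover, with $e=A\beta r\rho^q\sqrt d$, the following hold.
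\begin{itemize}
\item[(a)] For fixed seeds, $\mathsf D$ is $A\beta$-Lipschitz.
\item[(b)] If $z\sim\cN(y,(r/A)^2I)$ is independent of the seeds, then $\mathsf M(z)$ is an estimate of $g_r(y)$ with noise $s$ and error $e$.
\item[(c)] For such $z$ and every $b\in\R^d$, $\norm{\inner{\mathsf D(z)-g_r(y)}b}_2\le A\,\mathrm{sd}_r(y,b)+e\norm b$.
\end{itemize}
\end{lemma}

The routine does not know $y$, so calls can be composed. By (a) and (b), an estimate of $y$ with noise at most $r/A$ and error $e'$ yields, after padding, an estimate of $g_r(y)$ with noise $s$ and error $e+A\beta e'$. The bound in (c) then grows by $A\beta e'\norm b$. We evaluate a formula built from linear combinations and averaged gradients as a tree, with independent randomness for each occurrence of a subformula.

\begin{proof}
For $q=0$, take $A=1$ and $\mathsf D(z)=g(z)$. Assume the lemma for $q$ and every $\rho$. We prove it for $q+a$, where $a=1/(4q+8)$. This suffices because the resulting sequence of exponents is unbounded. Rescale so that $\beta=r=1$, and put
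\[
\sigma=\rho^a,\qquad c=\sqrt{1-\sigma^2},\qquad\rho'=\rho\sigma^{-4}.
\]
Let $A$ be a constant for exponent $q$ that is valid for both $\rho$ and $\rho'$.

\textbf{Step 1: an exact identity.} Let $f(x)=2\rho\,g_\sigma(y+cx)$, whose standard Gaussian mean is $\bar f=2\rho\,g_1(y)$. Let $P_u$ be the Ornstein--Uhlenbeck semigroup, and define the Stein kernel $\Gamma=\int_0^\infty DP_uf\,du$. It is symmetric and $(2\rho,1/\sigma)$-regular, because $DP_uf=e^{-u}P_uDf$. Applying the Gaussian divergence $\nabla^*$ to its rows gives $f-\bar f$. The flow
\begin{equation}\label{eq:center}
\dot x=-\Gamma(x)v,\qquad\dot v=f(x)-\bar f
\end{equation}
has generator $\varphi\mapsto\nabla_x^*(\Gamma\nabla_v\varphi)-\nabla_v^*(\Gamma\nabla_x\varphi)$. So it preserves $\cN(0,I_{2d})$ and satisfies Lemma~\ref{lem:smooth} with $\omega M^2=2\rho\sigma^{-2}\le2$. From a Gaussian start,
\begin{equation}\label{eq:exact}
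\frac{v_0}{2\rho}+\int_0^1g_\sigma(y+cx_t)\,dt=g_1(y)+\frac{v_1}{2\rho}\sim\cN\Big(g_1(y),\frac{I}{4\rho^2}\Big).
\end{equation}
By \eqref{eq:interp}, the integral is negligibly close to $\sum_ic_i\,g_\sigma(y+cx_{t_i})$, where $\sum c_i=1$ and $\sum|c_i|\lesssim1$.

\textbf{Step 2: a formula for the flow.} We have
\[
\Gamma(x)v=\int_0^\infty\partial_\theta\big|_{\theta=0}P_uf(x\cos\theta+v\sin\theta)\,du.
\]
The range outside $[N^{-C},C\log N]$ is negligible. The Hermite expansion gives $\norm{\partial_u^kDP_uf}_2\le(k/u)^k\norm{Df}_2$, so \eqref{eq:interp} applies on each dyadic interval of the remaining range. For the derivative in $\theta$, apply Lemma~\ref{lem:smooth} to the rotation of $(x,v)$, with $M=1/\sigma$, and differentiate the interpolant. This uses angles $|\theta|\le\sigma^2$ and total weight $\lesssim\sigma^{-2}$.

With $\chi=e^{-u}$ and $r_\chi=\sqrt{1-c^2\chi^2}\in[\sigma,1]$, we have $P_uf(x)=2\rho\,g_{r_\chi}(y+c\chi x)$. The cases $\chi=1$ and $\chi=0$ give $f$ and $\bar f$. So, up to negligible $L^2$ error, the drift in \eqref{eq:center} is a combination of $\lesssim1$ terms
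\[
g_{r_\chi}\big(y+c\chi(x\cos\theta+v\sin\theta)\big),
\]
with total absolute weight $\lesssim\rho\sigma^{-2}$. This also bounds its Lipschitz constant. Lemma~\ref{lem:picard} with $S=0$ gives formulas of constant depth and size $\lesssim1$ for the displacements $x_{t_i}-x_0$. Their coefficients and their negligible error bounds do not depend on $y$.

\textbf{Step 3: evaluating the formula.} Put $s_0=1/(4A)$. From one input $z\sim\cN(y,s_0^2I/n)$ we obtain $n$ independent $\cN(y,s_0^2I)$ vectors as $z+s_0(W_i-\overline W)$, where $W_1,\dots,W_n$ are seeds with average $\overline W$. We need $n\lesssim1$ such copies. Pad one of them to get $z_0\sim\cN(y,c^2I)$, and define $x_0=(z_0-y)/c$. Draw the seed $v_0$, and condition on $(z_0,v_0)$. The arguments in Step 2 can be written as
\[
(1-\chi\cos\theta)\,y+\chi\cos\theta\,z_0+c\chi\cos\theta\,(x-x_0)+c\chi\sin\theta\,v.
\]
Replace each occurrence of $y$ by a fresh copy, and evaluate the averaged gradients by the routine for $(q,\rho')$.

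We claim that every Picard iterate of $(x-x_0,v)$ is estimated with noise $\lesssim\sigma^2$ and error $\lesssim\rho^{q+a}\sqrt d$. The initial iterate $(0,v_0)$ is known exactly. Suppose the claim holds for one iterate. Since $1-\chi\cos\theta\le2r_\chi$, each argument has noise at most $r_\chi/(2A)+\sigma^2\log^CN\le r_\chi/A$, so the calls are permitted. The next iterate has noise $\lesssim\rho\sigma^{-2}/\rho'=\sigma^2$ and error
\[
\lesssim\rho\sigma^{-2}\big((\rho')^q+\rho^{q+a}\big)\sqrt d\lesssim\rho^{q+a}\sqrt d,
\]
because $1-a(4q+2)\ge a$. This proves the claim.

\textbf{Step 4: the output.} We now have conditionally independent estimates $\hat y_i$ of $y_i=y+cx_{t_i}=z_0+c(x_{t_i}-x_0)$. Their noise is at most $\sigma/A$, and their conditional errors have $L^2$ norm $\lesssim\rho^{q+a}\sqrt d$. Apply independent routines $\mathsf M_i$ for $(q,\rho)$ at radius $\sigma$. These have noise $\sigma/\rho$ and error $A\sigma\rho^q\sqrt d=A\rho^{q+a}\sqrt d$. Return
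\[
\frac{v_0}{2\rho}+\sum_ic_i\,\mathsf M_i(\hat y_i),
\]
with the sum padded to noise $\sqrt3/(2\rho)$. Averaging over $(z_0,v_0)$ and using \eqref{eq:exact} proves (b).

The output has the stated form, with $\mathsf D=\sum_ic_i\mathsf D_i(\hat y_i)$. It has constant depth, and each layer has size and Lipschitz constant $\lesssim1$. This gives (a) and the query bound. For (c), write
\[
\mathsf D-g_1(y)=\sum_ic_i\big[(\mathsf D_i(\hat y_i)-g_\sigma(y_i))+(g_\sigma(y_i)-g_1(y))\big],
\]
and apply the inductive form of (c) to the first difference. By stationarity $y_i\sim\cN(y,c^2I)$, so
\[
\E\,\mathrm{sd}_\sigma(y_i,b)^2+\Var\inner{g_\sigma(y_i)}b=\mathrm{sd}_1(y,b)^2.
\]
This proves (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:sampler}}\label{app:sampler}

Rescale so that $h=1$. Then $\tau=N^{-\delta}$, $\alpha\le1$, and $\nabla^2U$ is $(1,1)$-regular. Put $\gamma=\tau\sqrt\alpha$. The chain has state $(y,p)$ and target $(\nu*\cN(0,\tau^2I))\otimes\cN(0,I)$. Until Step 5, the state has this law.

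\textbf{Step 1: a hidden trajectory.} Draw $W\sim\cN(0,I)$ and put $u=(p+W)/\sqrt2$ and $v=(p-W)/\sqrt2$. These are independent standard Gaussians. Let $\nu(\cdot|y)$ be the law of $x\sim\nu$ given $x+\tau Z=y$. In the coordinate $\xi=(x-y)/\tau$, it is preserved by running
\[
\dot\xi=w,\qquad\dot w=-\xi-\tau\nabla U(y+\tau\xi)
\]
for time $\pi/2$ with a fresh Gaussian momentum $w$. Let $x$ be the result of a large constant number of such runs, started at an exact draw from $\nu(\cdot|y)$. From $(x,u)$, run $\dot x_t=u_t$, $\dot u_t=-\nabla U(x_t)$ for time $\tau$, and call the endpoint $(x',u')$. Let $\cH$ consist of $y$, $u$, the exact draw and the momenta $w$. Then $v$ is independent of $\cH$.

Lemma~\ref{lem:picard} applies to both flows, and $\E_\nu\norm{\nabla U}^2=\E_\nu\Delta U\le d$. Because $\cos(\pi/2)=0$, the Picard approximation to the final $\xi$ of a run has Lipschitz constant $\lesssim\tau^2$ in the initial $\xi$. We may therefore start the approximations at $\xi=0$, in place of the unavailable exact draw, with negligible error.

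Thus each $x_t$ is negligibly close to a formula of constant depth and size $\lesssim1$. In it, each position is a known vector plus a combination of values of $\nabla U$ with total absolute weight $\lesssim\tau^2$. Likewise, $u'$ is negligibly close to $u-\sum_ic_i\nabla U(x_{t_i})$, where $\sum|c_i|\lesssim\tau$.

\textbf{Step 2: the implemented transition.} Evaluate these formulas by applying Lemma~\ref{lem:mean} to each term of $\nabla U$, with $\rho=\sqrt\tau$ and a large $q$. Since $\beta_ir_i\le1$, gradients have noise $\lesssim\tau^{-1/2}$. Positions have noise $\lesssim\tau^{3/2}$, so all calls are permitted, and the estimate of $u'$ has noise $\lesssim\sqrt\tau$.

Let $\hat y$ be an estimate of $x'$ padded to noise $\tau/2$. Using separate seeds, let $\hat w$ be an estimate of $u'$ padded to noise $1$. In $\hat w$, the terms $sG$ of the outermost calls and the padding add up to a standard Gaussian, which is a known linear combination of the seeds. \emph{We draw the seeds conditionally on this combination being equal to $v$.} As $v$ is a standard Gaussian independent of $\cH$, this does not change their law given $\cH$. We obtain
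\begin{equation}\label{eq:kick}
\hat w=u+v-\sum_ic_i\mathsf D_i,
\end{equation}
where $\mathsf D_i$ is the sum of the $\mathsf D$-terms of the calls that estimate $\nabla U(x_{t_i})$. The next state is
\begin{equation}\label{eq:next}
\Big(\hat y+\tfrac{\sqrt3}2\tau Z_1,\ \ (1-\gamma)\frac{\hat w}{\sqrt2}+\sqrt{2\gamma-\gamma^2}\,Z_2\Big),
\end{equation}
with fresh standard Gaussians $Z_1,Z_2$. A transition takes $\lesssim1$ gradient evaluations.

\textbf{Step 3: an exactly stationary comparison.} Let $\mathcal E$ be the sum of the errors of all the above approximations and estimates, conditional on $\cH$. It is a function of $\cH$ with negligible $L^2$ norm. On the event $\{\mathcal E\le\gamma\}$, replace $(\hat y,\hat w)$ by its partner in an optimal $W_2$ coupling with $\cN(x',\tau^2I/4)\otimes\cN(u',I)$. On the complement, which has negligible probability, replace it by $(x'+\tau Z/2,\,u'+v)$.

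Adding the position noise in \eqref{eq:next} defines a Markov kernel $Q$ from $(y,p)$ to
\[
y'=x'+\tau Z',\qquad p'=(u'+v')/\sqrt2,
\]
where $(Z',v')$ is standard Gaussian and independent of $\cH$. So $Q$ preserves the target exactly. Let $R$ be the momentum refreshment in \eqref{eq:next}, and put $P=QR$. By \eqref{eq:std} and Pinsker's inequality, the total variation distance between $P$ and the implemented transition is negligible on average over the target.

Write $\zeta=v'-v$. For a term $V=V_i$ of $U$, the Gaussian Poincar\'e inequality and $\beta_ir_i^2\le1$ give
\[
\Var\inner{\nabla V(z+r_iZ)}b\le r_i^2\,\E\norm{\nabla^2V(z+r_iZ)b}^2\le b^\top\nabla^2U(z)\,b.
\]
So \eqref{eq:kick} and Lemma~\ref{lem:mean}(c) imply that, for every $\cH$-measurable $b$,
\begin{equation}\label{eq:zeta}
\E[\zeta\mid\cH]=0,\qquad\E[\inner\zeta b^2\mid\cH]\lesssim\tau^2\sum_ib^\top\nabla^2U(x_{t_i})\,b+\gamma^2\norm b^2.
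\end{equation}

\textbf{Step 4: a singular value gap.} We bound the gap of \cite{Cha}, using a test function of the kind introduced in \cite{DMS}. Let $f$ have mean zero and norm one in $L^2$ of the target, and write $\norm{f-P^*f}_2=a\gamma$. We show that $a\gtrsim1$, and may assume $a\le1/100$.

Let $\Pi$ average over $p$, and put $f_1=Q^*f$. We have
\[
(1-a\gamma)^2\le\norm{Rf_1}_2^2\le1-\gamma\norm{f_1-\Pi f_1}_2^2.
\]
Hence $\norm{f_1-\Pi f_1}_2\le\sqrt{2a}$ and $\norm{f-\Pi f}_2\le3\sqrt a$. Put $\chi(x)=\E[\Pi f(y)\mid x]=(\Pi f)_\tau(x)$. Given $x$, the pair $(y',p')$ is independent of $y$. Therefore
\[
\norm\chi_2\ge\norm{Q^*\Pi f}_2\ge1-4\sqrt a,\qquad\norm{\Pi f(y)-\chi(x)}_2^2\le1-\norm\chi_2^2\le8\sqrt a.
\]
Bessel's inequality gives $\tau\norm{\nabla\chi}_2\le\norm{\Pi f(y)-\chi(x)}_2$, and stationarity gives $\norm{\chi(x_t)-\chi(x)}_2\le t\norm{\nabla\chi}_2$. Consequently,
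\begin{equation}\label{eq:near}
\norm{f(y,p)-\chi(x_t)}_2\le9a^{1/4}\qquad(0\le t\le\tau).
\end{equation}

Solve $\nabla^*\nabla\varphi=\chi$ in $L^2(\nu)$. Bochner's identity reads
\[
\norm{\nabla^2\varphi}_2^2+\E[\nabla\varphi^\top\nabla^2U\,\nabla\varphi]=\norm\chi_2^2\le1.
\]
In particular $\norm{\nabla\varphi}_2\le\alpha^{-1/2}$. Define $b(y)=\E[\nabla\varphi(x)\mid y]$ and $\psi(y,p)=\sqrt2\inner p{b(y)}$, so that $\gamma\norm\psi_2\le\sqrt2\tau$. Since $\CP(\nu(\cdot|y))\le\tau^2$, we have $\norm{b(y)-\nabla\varphi(x)}_2\le\tau$. The same holds for $(x',y')$. Also $\norm{\nabla\varphi(x_t)-\nabla\varphi(x)}_2\le\tau$. Now
\begin{align*}
\psi(y',p')-\psi(y,p)={}&\int_0^\tau\big[u_t^\top\nabla^2\varphi(x_t)u_t-\Delta\varphi(x_t)-\chi(x_t)\big]dt+\inner{u'}{b(y')-\nabla\varphi(x')}\\
&-\inner u{b(y)-\nabla\varphi(x)}+\inner{v'}{b(y')-b(y)}+\inner\zeta{b(y)}.
\end{align*}
The integrand has norm at most $\sqrt3$, and its inner product with $\chi(x_t)$ is $-\norm\chi_2^2$. In each of the next three terms, the first factor is a standard Gaussian independent of the second. Their norms are thus at most $\tau$, $\tau$ and $3\tau$. The last term has norm $\lesssim\tau$ by \eqref{eq:zeta}, because
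\[
\E[b(y)^\top\nabla^2U(x_t)\,b(y)]\le2+2\norm{b(y)-\nabla\varphi(x_t)}_2^2\le2+8\tau^2.
\]
The term containing $u'$ is orthogonal to $\chi(x')$, and the last three terms are orthogonal to $\chi(x)$. Multiplying by $f(y,p)$ and using \eqref{eq:near}, we get
\[
\big|\inner f{(Q-I)\psi}+\tau\norm\chi_2^2\big|\lesssim\tau a^{1/4}.
\]
On the other hand, $R\psi=(1-\gamma)\psi$ and $\Pi\psi=0$, so
\[
|\inner f{(Q-I)\psi}|=|\inner{P^*f-f}\psi+\gamma\inner{f_1-\Pi f_1}\psi|\le4\tau\sqrt a.
\]
Since $\norm\chi_2\ge3/5$, these two bounds force $a\gtrsim1$.

\textbf{Step 5: conclusion.} Let $\overline P=n^{-1}\sum_{j<n}P^j$, which runs a uniformly random number of transitions. Then $(I-P^*)\overline P^*$ has norm at most $2/n$. By Step 4, for some $n\lesssim1/\gamma$ the operator $\overline P^*$ has norm at most $1/2$ on mean-zero functions.

Start from the given point and a fresh Gaussian $p$, and apply $\overline P$ a total of $C\log N$ times. The remaining $\chi^2$-divergence is negligible. The density of the exact chain has $L^2$ norm $N^{\mathcal O(1)}$ at every step. By Cauchy--Schwarz and Step 3, the implemented chain can be coupled to agree with it except with negligible probability.

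Finally, from the last $y$, estimate the point $x$ of Step 1 with noise $\tau/4$ and pad to $\tau/2$. By \eqref{eq:std}, the result is negligibly close to $\nu*\cN(0,\tau^2I/4)$ in total variation. The total cost is $\lesssim1/\gamma=N^\delta/\sqrt\alpha$. \qed

\section{Proof of Lemma~\ref{lem:extra}}\label{app:extra}

With $\Psi$ as in \eqref{eq:F}, the tensor $\kappa_n=\nabla_\theta^n\Psi(t,\theta)$ is the $n$-th cumulant of the law proportional to $e^{\inner\theta x-t\norm x^2/2}\pi(dx)$. Let $\Lambda=\Lambda(t,\theta)$ be the Poincar\'e constant of this law. Constants below may depend on the orders of the tensors and derivatives.

\textbf{Step 1: cumulants as operators.} We claim that for $a,b\ge1$, the map $\kappa_{a+b}:(\R^d)^{\otimes a}\to(\R^d)^{\otimes b}$ satisfies
\begin{equation}\label{eq:split}
\opnorm{\kappa_{a+b}}\le C\Lambda^{(a+b)/2}.
\end{equation}
Taking expectations under the tilted law, define the Appell polynomials $H_a$ by
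\[
e_u(x)=\frac{e^{\inner ux}}{\E e^{\inner ux}}=\sum_{a\ge0}\frac{\inner{H_a(x)}{u^{\otimes a}}}{a!}.
\]
For $a\ge1$ we have $\E H_a=0$. Also $\partial_i\inner{H_a}T=a\inner{H_{a-1}}{T_i}$ for a symmetric tensor $T$ with slices $T_i$. The Poincar\'e inequality and induction give $\norm{\inner{H_a}T}_2\le a!\,\Lambda^{a/2}\norm T$. So $\E[H_a\otimes H_b]$ has operator norm at most $a!\,b!\,\Lambda^{(a+b)/2}$. Finally, $\kappa_{a+b}=\nabla_u^a\nabla_v^b\log\E[e_ue_v]$ at $u=v=0$. This is a fixed linear combination of tensor products of the operators $\E[H_{a'}\otimes H_{b'}]$ with $a',b'\ge1$, up to permutations of inputs and of outputs. The claim follows.

\textbf{Step 2: time derivatives.} Let $\theta_t=tX+W_t$, where $W$ is an independent Brownian motion. This is the stochastic localization process \cite{Eld}. The pair $(t,\theta_t)$ is Markov, with generator $\cA=\partial_t+\inner{\kappa_1}\nabla+\frac12\Delta$. Since $\partial_t\Psi=-\frac12(\Delta\Psi+\norm{\nabla\Psi}^2)$, we have $\cA\Psi=\frac12\norm{\kappa_1}^2$ and $\cA\kappa_1=0$. For a list $I$ of at least two indices, differentiation gives
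\[
\cA\kappa_I=-\frac12\sum_{\emptyset\ne S\subsetneq I}\ \sum_{i=1}^d\kappa_{S,i}\,\kappa_{I\setminus S,i}.
\]

Call a contraction of cumulant tensors \emph{ordered} if its factors can be ordered, and the index slots of each factor divided into inputs and outputs, so that:
\begin{itemize}
\item every factor has at least one input and at least one output;
\item every contraction joins an output to an input of a later factor;
\item exactly one input is left uncontracted.
\end{itemize}
An ordered contraction is a linear map on $\R^d$ obtained by composing operators of the form $\kappa\otimes\mathrm{Id}$. By \eqref{eq:split}, its Euclidean norm is at most $C\sqrt d\,\Lambda^{l/2}$, where $l$ is the total number of slots.

Applying $\cA$ to an ordered contraction either joins two distinct factors by a new index, or splits one factor by the formula above. In the first case, direct the new index forward. In the second, both parts are nonempty and the old factor had both kinds of slots. We can therefore order the parts so that the first has an old input and the second an old output, and direct the new index from the first to the second. All resulting terms are ordered. Hence
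\begin{equation}\label{eq:net}
\norm{\cA^j\kappa_n}\le C\sqrt d\,\Lambda^{n/2+j}\qquad(n\ge2,\ j\ge0).
\end{equation}

\textbf{Step 3: moments of $\Lambda$.} Let $0<t\le k^2N^{-2\delta}$ and $A_u=\kappa_2(u,\theta_u)$. Let $\sigma$ be the first time that $\opnorm{A_u}=t^{-1/4}$. For a fixed integer $p\ge2$, the identity $\cA A=-A^2$ and the product rule give
\[
\cA\tr A^p\le p^2\tr\Big(A^{p-2}\sum_i(\partial_iA)^2\Big).
\]
Before time $\sigma$, \eqref{eq:split} and Lemma~\ref{lem:known}(a) give $\opnorm{\sum_i(\partial_iA)^2}\le C\Lambda^3\lesssim t^{-3/4}$. Also $\tr A^{p-2}\le d+\tr A^p$. Gr\"onwall's inequality on $[0,t]$ then yields $\E\tr A_{t\wedge\sigma}^p\le Cd$, and so $\Pr(\sigma\le t)\le Cd\,t^{p/4}$. By Brascamp--Lieb, $\opnorm{A_t}\le1/t$ always. Thus $\E\opnorm{A_t}^{p/4}\le Cd$, and every fixed moment of $\Lambda(t,\theta_t)$ is $\lesssim d$.

Put $E_n(t)=\E\kappa_n(t,\theta_t)$, with $\kappa_0=\Psi$. Since $K$ is bounded, Dynkin's formula gives $E_n^{(j)}=\E\cA^j\kappa_n$. By \eqref{eq:net}, this has norm $\lesssim d^{3/2}$ for $n\ge2$. Moreover $E_1=\mu$ and $E_0'=\frac12(\E\norm X^2-\tr E_2)$. So for all fixed $n,j\ge0$,
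\begin{equation}\label{eq:mean}
\norm{E_n^{(j)}(t)}\lesssim d^2\qquad(0\le t\le k^2N^{-2\delta}).
\end{equation}

\textbf{Step 4: from expectations to one realization.} View $D=\sum_i(-1)^i\binom kiF(is)$ as a function of $(X,B)$. The law of $(X,B)$ has Poincar\'e constant $\lesssim1$. Applying the Poincar\'e inequality $k$ times gives
\[
\norm D_2\lesssim\sum_{n<k}\norm{\E\nabla^nD}+\norm{\nabla^kD}_2.
\]
A block of $\nabla^nF(r)$ with $a$ derivatives in $X$ equals $r^{n+a}\kappa_n(r^2,r^2X+rB)$, and $r^2X+rB$ has the law of $\theta_{r^2}$. By \eqref{eq:net} and Step 3, $\norm{\nabla^kD}_2\lesssim ds^k$. Each block of $\E\nabla^nD$ is, up to sign, a $k$-th finite difference with step $s$ of the function $r\mapsto r^{n+a}E_n(r^2)$. By \eqref{eq:mean}, its norm is $\lesssim d^2s^k$. \qed

\end{document}
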